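# A Boltzmann–Gibbs Law for Weakly Discounted Learning in Games at Arbitrary Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian, Cauvin, Iutzeler, Malick and Mertikopoulos proved a Boltzmann–Gibbs law for discounted exponential weights with a fixed regularization weight $\lambda$ and a vanishing learning rate $\eta$. We show that the relevant small parameter is the product $\eta\lambda$, and that the learning rate need not be small. The law holds at temperature $\eta\lambda$, as a full large deviation principle, when $\eta$ and $\lambda$ vanish at any relative speed. It also holds when $\eta$ is fixed or grows, provided that $\eta\lambda\to0$.

As in the earlier work, we assume bounded noise and finitely many metastable components in the limit. When $\lambda\to0$, we also assume that the noise can reverse every payoff comparison and, if $\eta$ does not vanish, that it has a regular density. We verify the finiteness condition for two-player and polymatrix potential games with finitely many equilibria, where play then concentrates on strict Nash equilibria. The energies depend on $\eta$: in an explicit $2\times2$ game, small and large learning rates select different equilibria.

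## 1 Introduction

*How small must the learning rate be for noisy learning to select an outcome?*
*Does its size affect which outcome is selected?*

Azizian et al. [1] study exponential weights with noisy gradients, learning rate $\eta$ and regularization weight $\lambda>0$. Their main result [1, Theorem 3] fixes $\lambda$ and lets $\eta\to0$. It assumes finitely many metastable components with finite transition costs. The long-run share of time spent near a component is then exponentially small in $1/\eta$, with an exponent given by a minimum over spanning trees.

This result needs a small learning rate, and the threshold depends on $\lambda$. Yet the rest points of the mean dynamics are logit equilibria, which in general approach Nash equilibria only as $\lambda\to0$. That limit is singular. The softmax map becomes a best reply, and the mean field becomes discontinuous wherever two actions tie.

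**Our contributions.** We treat all limits in which $\eta\lambda\to0$ and $\lambda$ stays bounded, under Assumptions 1–3 below. For fixed $\lambda$, these are the assumptions of [1]. For $\lambda\to0$, they require finitely many components of the limit problem and noise that can reverse payoff comparisons, with a regular density unless $\eta\to0$.

1. **Boltzmann–Gibbs law at temperature $\eta\lambda$.** The stationary law of the scores satisfies a large deviation principle (LDP) with a spanning-tree rate function (Theorem 1). The case of fixed $\lambda$ contains [1, Theorem 3].
2. **Distribution of play.** As $\lambda\to0$, every pure profile has an exact exponent. If the assumptions hold for all learning rates, the estimate is uniform in $\eta$ (Theorem 2).
3. **Selection of exact equilibria.** Assumption 3 holds in finite weighted potential games with an affine payoff field and finitely many equilibria. As $\lambda\to0$, play concentrates on the strict Nash equilibria of least energy (Theorem 3).
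4. **Dependence on the learning rate.** With the game and the noise held fixed, changing $\eta$ can change the selected equilibrium (Theorem 4).

We do not remove the finiteness assumption in general games, and we do not estimate the time needed to reach the long run.

**Related work.** The tree formula is due to Freidlin and Wentzell [8]. Williams [13] applies large deviations to discounted stochastic fictitious play with a fixed shock variance. Sandholm and Staudigl [12] take iterated small-noise and large-population limits in evolutionary models. State-dependent noise is known to affect selection [3], and Martucci et al. [10] report that a policy learning rate affects selection under a different algorithm.

Our treatment of ties builds on the theory of Dupuis and Ellis [6] and Ignatiouk-Robert [9] for partially homogeneous lattice processes. From [9] we take convergence parameters as local Hamiltonians, resolvents as supersolutions, and the insertion of extra time at irregular points of a path. Here the state is continuous, and each tie is surrounded by a layer that is about $1/\eta$ steps wide. A similar dependence on a ratio of scales appears in homogenization [7].

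For $\eta\to0$, we adapt the duality between loops and subsolutions from [4]. We identify the stationary rate through the max-balance equations of Puhalskii [11]. The Lyapunov argument for potential games is the standard one for best-reply dynamics; see [2].

## 2 Problem setup and blanket assumptions

**2.1. Continuous games.** Let $\mathcal X=\prod_k\Delta(\mathcal A_k)$, where the *blocks* $\mathcal A_k$ are disjoint finite sets of actions, each controlled by one player. Let $v(x)$ collect the players' individual payoff gradients. Let $\mathcal Z$ be the Euclidean space of vectors that sum to zero on each block, and let $F(x)$ be the orthogonal projection of $v(x)$ on $\mathcal Z$.

For $w\in\mathcal Z$, let $A(w)$ be the set of actions that maximize $w$ within their block. A vertex $\alpha$ of $\mathcal X$ is a *strict equilibrium* if $A(F(\alpha))=\operatorname{supp}\alpha$. In finite games, these are the strict Nash equilibria.

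**2.2. The learning process.** With $\Lambda$ the blockwise softmax map and $\hat v_n$ a noisy observation of $v(x_n)$, the scheme of [1] is
$$y_{n+1}=y_n+\eta(\hat v_n-\lambda y_n),\qquad x_n=\Lambda(y_n).$$
Let $w_n$ and $G_n=G(x_n,\omega_n)$ be the projections of $\lambda y_n$ and $\hat v_n$ on $\mathcal Z$. With $\gamma=\eta\lambda<1$,
$$w_{n+1}=w_n+\gamma(G_n-w_n),\qquad x_n=\Lambda(w_n/\lambda).\tag{1}$$

**Assumption 1** (as in [1]). The payoffs are $C^2$, and the seeds $\omega_n$ are i.i.d. in a compact subset of a Euclidean space. The error $G(x,\omega)-F(x)$ is $C^2$ and centered, with positive definite covariance on $\mathcal Z$.

Thus $G$ is Lipschitz in $x$, and $|G|\le R$ for some $R$. The ball $D=\{w\in\mathcal Z:|w|\le R\}$ is forward invariant and carries every invariant probability measure of (1).

A *regime* is a sequence of pairs $(\eta,\lambda)$ with $\gamma\to0$, of one of three types:

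- **(I)** $\lambda\to\lambda_*\in(0,\infty)$ and $\eta\to0$.
- **(II)** $\lambda\to0$ and $\eta\to\eta_*=0$, at any relative speed.
- **(III)** $\lambda\to0$ and $\eta\to\eta_*\in(0,\infty]$.

Every sequence with $\gamma\to0$ and bounded $\lambda$ has a subsequence of one of these types. Unlabeled limits and the word "eventually" refer to the regime.

**Assumption 2.** In regime I, nothing more is required.

- In regime II, $\mathbb P(\langle p,G(x,\omega)\rangle>0)>0$ for all $x\in\mathcal X$ and all nonzero $p\in\mathcal Z$.
- In regime III, $G(x,\omega)$ has a density $\varrho_x$ on $\mathcal Z$, and $x\mapsto\varrho_x$ is continuous in $L^1$. Uniformly in $x$, the density is bounded above, and it is bounded away from zero on a ball $\{|g|\le r_0\}$.

The second condition implies the first. Both hold for the additive truncated Gaussian noise of [1, Appendix C.5], with constant radius large enough. Some condition of this kind is necessary. If the noise cannot overturn the payoff ranking at two strict equilibria, each of them traps the process for small $\lambda$.

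## 3 Mean dynamics and large deviations

**3.1. The mean dynamics.** In regime I, the mean dynamics are $\dot w=F(\Lambda(w/\lambda_*))-w$. When $\lambda\to0$, the players use only their top-scoring actions. Near a tie, they run essentially *undiscounted* exponential weights among the tied actions.

To describe this, call a set $A$ of actions a *support* if it meets every block. We use the following notation.

- $\mathcal X_A$ is the face of profiles supported in $A$, and $\Lambda_A$ is the softmax map restricted to $A$.
- $\mathcal N_A=\{z\in\mathcal Z:z_a=0\text{ for }a\notin A\}$, and $\Pi_A$ is the orthogonal projection on $\mathcal N_A$.
- $\mathcal T_A=\ker\Pi_A$ is the space of scores at which the actions of $A$ tie within each block.
- $\mathcal O_A=\{w:A(w)\subseteq A\}$, which is an open cone.

Note that $\Lambda_A(z)$ depends only on $\Pi_Az$. If $\mathcal N_A=\{0\}$, Lebesgue measure on it means the unit mass.

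**3.2. Large deviations.** Let $H(x,p)=\log\mathbb E e^{\langle p,G(x,\omega)\rangle}$, and let $L(x,\cdot)$ be its convex conjugate. We attach a Hamiltonian $H_A$ on $\mathcal Z$ to each support.

If $\eta_*=0$, set
$$H_A(p)=\sup\frac1T\int_0^T\big[\langle p,\dot\xi_t\rangle-L(\Lambda_A(\xi_t),\dot\xi_t)\big]\,dt.\tag{2}$$
The supremum is over $T>0$ and *loops*, meaning Lipschitz paths $\xi:[0,T]\to\mathcal Z$ with $\xi_0=0$ and $\Pi_A\xi_T=0$.

If $\eta_*>0$, define the *face chain* on $\mathcal N_A$ by
$$s_{n+1}=s_n+\Pi_Ag_n,\qquad g_n=G(\Lambda_A(\eta_*s_n),\omega_n).$$
For $\eta_*=\infty$, $\Lambda_A(\eta_*s)$ means the pointwise limit. With $B$ the unit ball of $\mathcal N_A$, set
$$H_A(p)=\limsup_{n\to\infty}\frac1n\log\int_B\mathbb E_s\big[e^{\langle p,g_0+\dots+g_{n-1}\rangle};\,s_n\in B\big]\,ds.\tag{3}$$

Let $L_A$ be the convex conjugate of $H_A$. Let $\Gamma_T$ be the compact space of $2R$-Lipschitz paths $[0,T]\to D$, with the uniform norm. For $\phi\in\Gamma_T$, write $u_t=\dot\phi_t+\phi_t$ and define the *action*
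$$\mathcal S_T(\phi)=\begin{cases}\int_0^TL(\Lambda(\phi_t/\lambda_*),u_t)\,dt&\text{in regime I},\\[2pt] \int_0^TL_{A(\phi_t)}(u_t)\,dt&\text{in regimes II and III}.\end{cases}$$
Let $W$ be the affine interpolation of (1) with $W_{n\gamma}=w_n$.

**Proposition 1.** *Under Assumptions 1 and 2, in each regime, every $\phi\in\Gamma_T$ satisfies*
$$\lim_{\rho\to0}\limsup\gamma\log\sup_{w\in D}\mathbb P_w(\|W-\phi\|\le\rho)\le-\mathcal S_T(\phi).\tag{4}$$
*Moreover, for every $\rho>0$ there is $\delta>0$ such that*
$$\liminf\gamma\log\inf_{w\in D,\,|w-\phi_0|\le\delta}\mathbb P_w(\|W-\phi\|<\rho)\ge-\mathcal S_T(\phi)-\rho.\tag{5}$$

## 4 Metastability analysis and main results

**4.1. Metastable components.** Let $P_0(w,y)$ be the infimum of the action over paths of any duration $T\ge0$ from $w$ to $y$. The *quasi-potential* $P$ is the lower semicontinuous (l.s.c.) envelope of $P_0$ on $D\times D$.

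In regimes II and III, Lemma 5 shows that $P(w,y)=P(y,w)=0$ defines an equivalence relation. A *metastable component* is a class that contains a limit point, as $t\to\infty$, of a path of zero action. In regime I, we use the components of [1, Definition 1], written in the variable $w$.

**Assumption 3.** There are finitely many components $\mathcal C_1,\dots,\mathcal C_K$. In regime I, the costs $P_{ij}=\min_{\mathcal C_i\times\mathcal C_j}P$ are finite.

In regime I, this is Assumption 2 of [1]. In regimes II and III, the costs are automatically finite.

**4.2. The long-run distribution of play.** The *energy* $E_i$ is the minimum of $\sum_{j\to k}P_{jk}$ over the spanning trees on $\{1,\dots,K\}$ directed toward $i$. Put $E_0=\min_iE_i$. The *ground state* is the union of the components of energy $E_0$. A component $\mathcal C_i$ is *stable* if $P_{ij}>0$ for all $j\ne i$.

Let $\mu_n$ and $\pi_n$ be the averages of the laws of $w_k$ and $x_k$ over $k<n$. A bound holds *in the long run* if it holds eventually along the regime, for every initial state and all large $n$. The threshold on $n$ may depend on the parameters and the initial state.

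**Theorem 1** (Boltzmann–Gibbs law). *Fix any of the regimes I–III, and suppose that Assumptions 1–3 hold. Then every choice of invariant probability measures of (1) satisfies the LDP on $D$, at speed $1/(\eta\lambda)$, with rate function*
$$I(w)=\min_i\{E_i+P(\mathcal C_i,w)\}-E_0.$$
*This function equals $E_i-E_0$ on $\mathcal C_i$. For every $\varepsilon>0$ and all small $\delta>0$, the $\delta$-neighborhoods $\mathcal C_i^\delta$ satisfy, in the long run,*
$$\big|\eta\lambda\log\mu_n(\mathcal C_i^\delta)+E_i-E_0\big|\le\varepsilon.\tag{6}$$

For fixed $\lambda$, our energies are $\lambda$ times those of [1], and $w\mapsto\Lambda(w/\lambda)$ is a homeomorphism onto the relative interior of $\mathcal X$. So (6) gives [1, Theorem 3].

When $\lambda\to0$, the law of the scores still determines the exponents of play. Put
$$\mathcal E_{\eta_*}(x)=\min\{I(w):w\in D,\ \operatorname{supp}x\subseteq A(w)\}.$$
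Call an open neighborhood of $x$ *admissible* if, on it, each action of $\operatorname{supp}x$ has probability bounded away from zero.

**Theorem 2** (Distribution of play). *In regimes II and III, Assumptions 1–3 imply the following.*

*(a) The components of the ground state are stable. For each neighborhood $V$ of the ground state, there is $c>0$ such that $\mu_n(V)\ge1-e^{-c/(\eta\lambda)}$ in the long run.*

*(b) Let $x$ be a vertex, or any profile if $\eta_*<\infty$. For each admissible neighborhood $U$ of $x$ and each $\varepsilon>0$, in the long run,*
$$|\eta\lambda\log\pi_n(U)+\mathcal E_{\eta_*}(x)|\le\varepsilon.$$

*(c) If $\alpha$ is a strict equilibrium, then $\{F(\alpha)\}$ is a stable component $\mathcal C_i$, and $\mathcal E_{\eta_*}(\alpha)=E_i-E_0$.*

*(d) Suppose that the density condition holds, and that Assumption 3 holds for every $\eta_*\in[0,\infty]$. Let $\alpha$ be a vertex with an admissible neighborhood $U$. Then $\eta\mapsto\mathcal E_\eta(\alpha)$ is continuous on $[0,\infty]$. For each $\varepsilon>0$ there is $\delta>0$ such that, whenever $\max(\lambda,\eta\lambda)\le\delta$ and $n$ is large,*
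$$|\eta\lambda\log\pi_n(U)+\mathcal E_\eta(\alpha)|\le\varepsilon.$$

**4.3. An application: Selection in potential games.** The field $F$ is affine in finite two-player games and in polymatrix games.

**Theorem 3.** *Consider a finite weighted potential game with affine $F$ and finitely many Nash equilibria. In regimes II and III, under Assumptions 1 and 2, Assumption 3 holds. The stable components are exactly the sets $\{F(\alpha)\}$ with $\alpha$ a strict Nash equilibrium.*

*For each neighborhood $U$ of the strict equilibria of least energy, there is $c>0$ such that $\pi_n(U)\ge1-e^{-c/(\eta\lambda)}$ in the long run.*

**Theorem 4.** *There are a $2\times2$ coordination game, an oracle satisfying Assumptions 1 and 2, and numbers $0<\eta_-<\eta_+<\infty$ with the following property. As $\lambda\to0$, play concentrates exponentially on one strict equilibrium for every fixed $\eta<\eta_-$, and on the other for every fixed $\eta>\eta_+$.*

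## References

[1] W. Azizian, P.-L. Cauvin, F. Iutzeler, J. Malick, P. Mertikopoulos. The long-run behavior of regularized learning in games under uncertainty. *NeurIPS*, 2026.

[2] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

[3] J. Bergin, B. Lipman. Evolution with state-dependent mutations. *Econometrica* 64, 1996.

[4] G. Contreras, R. Iturriaga, G. Paternain, M. Paternain. Lagrangian graphs, minimizing measures and Mañé's critical values. *Geom. Funct. Anal.* 8, 1998.

[5] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[6] P. Dupuis, R. Ellis. The large deviation principle for a general class of queueing systems I. *Trans. Amer. Math. Soc.* 347, 1995.

[7] P. Dupuis, K. Spiliopoulos. Large deviations for multiscale diffusions via weak convergence methods. *Stochastic Process. Appl.* 122, 2012.

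[8] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1998.

[9] I. Ignatiouk-Robert. Large deviations for processes with discontinuous statistics. *Ann. Probab.* 33, 2005.

[10] G. Martucci, J. Meylahn, G. Arslan, S. Yüksel. Soft decentralized expected SARSA: Equilibrium selection via gradual adaptation. arXiv:2611.33228.

[11] A. Puhalskii. Large deviation limits of invariant measures. arXiv:2006.16456.

[12] W. Sandholm, M. Staudigl. Large deviations and stochastic stability in the small noise double limit. *Theoret. Econ.* 11, 2016.

[13] N. Williams. Stochastic stability in discounted stochastic fictitious play. Working paper, 2018.

## A Appendix overview

Appendix B analyzes a single tie, and Appendix C proves Proposition 1. Appendix D proves Theorems 1 and 2, and Appendix E proves Theorems 3 and 4. We use three standard results.

**(F1)** Let $g(\xi,\omega)$ be bounded, with a bounded continuous derivative in $\xi$. Interpolate the recursion $\xi_{k+1}=\xi_k+h\,g(\xi_k,\omega_k)$ at the times $kh$, from a fixed initial point. As $h\to0$, this path satisfies the LDP at speed $1/h$ with action $\int\tilde L(\xi,\dot\xi)$. Here $\tilde L(\xi,\cdot)$ is the conjugate of $p\mapsto\log\mathbb Ee^{\langle p,g(\xi,\omega)\rangle}$. See [8, Ch. 7, §4], and [1, Appendix I] for the discrete-time form.

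**(F2)** Every sequence of probability measures on a compact metric space has a subsequence that satisfies an LDP at the given speed [5, Lemma 4.1.23].

**(F3)** In a finite irreducible continuous-time Markov chain, the stationary weight of $i$ is proportional to the sum, over spanning trees directed toward $i$, of the products of the rates [8, Ch. 6, §3].

## B Analysis near a tie

This appendix concerns regimes II and III.

**B.1. Steering.** The function $(x,e)\mapsto\mathbb E\langle e,G(x,\omega)\rangle^+$ is continuous and positive for unit vectors $e$. Hence there are $r\in(0,R]$ and $\kappa\in(0,1)$ such that
$$\mathbb P(\langle e,G(x,\omega)\rangle\ge r)\ge\kappa\quad\text{for all }x\in\mathcal X,\ |e|=1.$$
It follows that $H(x,p)\ge r|p|+\log\kappa$, so $L(x,u)\le\log(1/\kappa)$ for $|u|\le r$. In regime III we also take $r\le r_0/4$. Put $b=R^2/r+R+1$.

**Lemma 1.** *If $w,y\in\mathcal Z$ and $n\ge2|w-y|/(r\gamma)$, then $\mathbb P_w(|w_n-(1-\gamma)^ny|\le b\gamma)\ge\kappa^n$.*

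*Proof.* The error $e_k=(w_k-(1-\gamma)^ky)/\gamma$ obeys $e_{k+1}=(1-\gamma)e_k+G_k$. With conditional probability at least $\kappa$, we have $\langle G_k,e_k\rangle\le-r|e_k|$. Writing $a=(1-\gamma)|e_k|$, we then get $|e_{k+1}|^2\le a^2-2ra+R^2$. Separating the cases $a\ge R^2/r$ and $a<R^2/r$ gives $|e_{k+1}|\le\max(|e_k|-r/2,\,b)$. Iterate. ∎

We call this *steering toward $y$*. It reaches a positive multiple of $y$ to within $b\gamma$, and such a multiple has the same ties as $y$.

**B.2. Basic properties.** Fix a support $A$ and write $\Pi=\Pi_A$. For the process (1), put $s_n=\Pi w_n/\gamma$ and $\bar G_n=n^{-1}\sum_{k<n}G_k$. Then
$$s_{n+1}=s_n+\Pi(G_n-\Pi w_n),\qquad x_n=\Lambda_A(\eta s_n)+o(1).\tag{7}$$
The $o(1)$ is uniform while $w_n$ stays in a compact subset of $\mathcal O_A$.

In regime III, let $\mathcal B_\zeta$ be the set of $s\in\mathcal N_A$ with $|s_a-s_{a'}|\le\zeta$ for two distinct actions $a,a'\in A$ of the same block. The density condition has three consequences.

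**(D1)** For every $\rho>0$ there are $m\ge1$ and $a>0$ such that the law of $s_m$ dominates $a$ times Lebesgue measure on the ball of radius $\rho$ about $s_0$. This holds for the face chain from every $s_0$. It holds eventually for (7), uniformly over $|s_0|\le b$. Indeed, each increment has a conditional density bounded below on a fixed ball about zero.

**(D2)** For both processes, from any state, $\mathbb P(s_1\in\mathcal B_\zeta)\le C\zeta$. Indeed, the increment has a bounded density supported in a ball of radius $R$.

**(D3)** Given $\zeta,\varepsilon>0$ and a compact $\mathcal K\subset\mathcal O_A$, there is $\delta>0$ such that eventually
$$\big\|\varrho_{\Lambda(w/\lambda)}(\cdot+\Pi w)-\varrho_{\Lambda_A(\eta_*s)}\big\|_{L^1}\le\varepsilon$$
whenever $w\in\mathcal K$, $|\Pi w|\le\delta$ and $s=\Pi w/\gamma\notin\mathcal B_\zeta$.

To see (D3), note that $\{\varrho_x\}$ is compact in $L^1$, so translation is uniformly continuous on it. Also, $\Lambda_A(\eta s)\to\Lambda_A(\eta_*s)$ uniformly off $\mathcal B_\zeta$. This is clear for $\eta_*=\infty$. For $\eta_*<\infty$, it follows from $|\partial_\eta\Lambda_A(\eta s)|\le C/\eta$, which holds because $x\log x$ is bounded on $[0,1]$.

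**Lemma 2.**

*(a) $H_A$ is finite, convex and invariant under translations by $\mathcal N_A$. Hence $L_A=\infty$ off $\mathcal T_A$.*

*(b) $H_A(p)\le\max_{x\in\mathcal X_A}H(x,p)$, and only vertices are needed if $\eta_*=\infty$. Consequently,*
$$L_A(u)\ge\operatorname{dist}(u,\operatorname{conv}F(\mathcal X_A))^2/(2R^2).$$

*(c) There is $C_0$ such that $L_A(u)\le C_0$ for $u\in\mathcal T_A$ with $|u|\le r$. If $\eta_*=0$, then $L_A\le L(\Lambda_A(0),\cdot)$ on $\mathcal T_A$.*

*(d) If $A$ is the support of a vertex $\alpha$, then $L_A=L(\alpha,\cdot)$.*

*Proof.* Convexity, translation invariance and (d) follow directly from (2) and (3). The first bound in (b) follows from Fenchel's inequality in (2) and from successive conditioning in (3). When $\eta_*=\infty$, the face chain in (3) has a density at each time, so it almost surely plays vertices. The second bound in (b) follows from Hoeffding's inequality $H(x,p)\le\langle p,F(x)\rangle+R^2|p|^2/2$.

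For (c) with $\eta_*=0$, use the loop $\xi_t=tu$. For $\eta_*>0$, take $p\in\mathcal T_A$ and $s\in B$. The set of $g$ with $|g|\le r_0$, $\langle p,g\rangle\ge r|p|$ and $s+\Pi g\in B$ has volume bounded below, uniformly in $s$ and $p$. Hence $H_A(p)\ge r|p|-C_0$. These bounds also show that $H_A$ is finite. ∎

**B.3. The local upper bound.**

**Lemma 3.** *Let $A(\bar w)=A$, $p\in\mathcal T_A$ and $c>H_A(p)$. There are $\delta,C>0$ and measurable functions $\psi$ on $\mathcal N_A$, possibly depending on $(\eta,\lambda)$, with $|\psi(s)|\le C(1+|s|)$, such that eventually*
$$\mathbb E_w\exp\big(\langle p,G_0\rangle+\psi(s_1)-\psi(s_0)\big)\le e^c\quad\text{whenever }|w-\bar w|\le\delta.$$

*Proof.* Fix $c'\in(H_A(p),c)$. We take $\delta\le1$ so small that the closed $\delta$-ball about $\bar w$ lies in $\mathcal O_A$. On this ball, $|\Pi w|\le\delta$.

*Regime II.* For $z\in\mathcal N_A$, put
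$$\chi_0(z)=\sup\int_0^T\big[\langle p,\dot\xi\rangle-L(\Lambda_A(\xi),\dot\xi)-c'\big]\,dt,$$
over $T\ge0$ and Lipschitz paths with $\xi_0=z$ and $\Pi\xi_T=0$. By (2), $\chi_0(0)=0$. Moving along segments of $\mathcal N_A$ at speed $r$ gives $\chi_0(z)\ge\chi_0(z')-C|z-z'|$. So $\chi_0$ is finite and Lipschitz.

Let $z$ be a point of differentiability, and put $q=p+\nabla\chi_0(z)$. Solve $\dot\xi=\nabla_pH(\Lambda_A(\xi),q)$ from $z$. Along this path, $L=\langle q,\dot\xi\rangle-H$. Concatenation therefore gives
$$\chi_0(z)\ge\chi_0(\Pi\xi_t)+\int_0^t\big[H(\Lambda_A(\xi),q)-\langle\nabla\chi_0(z),\dot\xi\rangle-c'\big].$$
Dividing by $t$ and letting $t\to0$ yields $H(\Lambda_A(z),p+\nabla\chi_0(z))\le c'$.

Now mollify $\chi_0$. The function $H$ is convex in its second argument, and Lipschitz in its first on the relevant bounded set. We obtain $\chi$ with bounded first and second derivatives, normalized by $\chi(0)=0$, such that
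$$\sup_zH(\Lambda_A(z),p+\nabla\chi(z))<c.$$
Set $\psi(s)=\chi(\eta s)/\eta$. By (7),
$$\psi(s_1)-\psi(s_0)=\langle\nabla\chi(\eta s_0),G_0\rangle+O(\delta+\eta),\qquad x_0=\Lambda_A(\eta s_0)+o(1).$$
The claim follows for small $\delta$.

*Regime III.* Let $Qf(s)=\mathbb E_s[e^{\langle p,g_0\rangle}f(s_1)]$ for the face chain, and put
$$f_0=\sum_{n\ge0}e^{-c'n}Q^n\mathbf 1_B.$$
Then $Qf_0\le e^{c'}f_0$, and $\int_Bf_0<\infty$ by (3).

Put $f=Qf_0$, so that $Qf\le e^{c'}f$. By (D1) and $Q^mf_0\le e^{c'(m-1)}f$, for each $\rho$ there is $a_\rho>0$ with
$$f(s)\ge a_\rho\int_{|s''-s|\le\rho}f_0(s'')\,ds''\quad\text{for all }s.$$
Since $f$ is finite somewhere, $f_0$ is locally integrable. Since $f_0\ge\mathbf 1_B$, the function $f$ is positive.

The upper bound on the density gives $f(s')\le C\int_{|s''-s'|\le R}f_0$. So $f$ is finite. Taking $\rho=2R+1$ above, we find $C_1$ such that
$$e^{|p|R}f(s')\le C_1f(s)\quad\text{whenever }|s-s'|\le R+1.\tag{8}$$
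In particular, $|\log f(s)|\le C(1+|s|)$.

Return to the process (1), with $s=s_0$. Since $\langle p,\Pi w\rangle=0$,
$$\mathbb E_w[e^{\langle p,G_0\rangle}f(s_1)]=\int e^{\langle p,g\rangle}f(s+\Pi g)\,\varrho_{x_0}(g+\Pi w)\,dg.$$
By (8), this is always at most $C_1f(s)$. By (D3), it is at most $(e^{c'}+C_1\varepsilon)f(s)$ when $s\notin\mathcal B_\zeta$.

Choose $\beta\ge1$ with $C_1\le\beta e^{c'}$. Let $\tilde f=\beta f$ on $\mathcal B_\zeta$, and $\tilde f=f$ elsewhere. Using (D2) and (8), we get, whether or not $s\in\mathcal B_\zeta$,
$$\mathbb E_w[e^{\langle p,G_0\rangle}\tilde f(s_1)]\le(e^{c'}+C_1\varepsilon+\beta C_1C\zeta)\,\tilde f(s).$$
Take $\zeta$ and $\varepsilon$ small, then $\delta$ as in (D3), and set $\psi=\log\tilde f$. ∎

**B.4. The local lower bound.**

**Lemma 4.** *Let $L_A(u)<\infty$, let $\mathcal K\subset\mathcal O_A$ be compact, let $h,\varepsilon>0$, and put $n=\lfloor h/\gamma\rfloor$. Eventually,*
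$$\mathbb P_w(|\bar G_n-u|\le\varepsilon)\ge e^{-n(L_A(u)+\varepsilon)}$$
*for all $w\in D$ such that $|s_0|\le b$ and the ball of radius $2Rh$ about $w$ lies in $\mathcal K$.*

*Proof.* Call $(u,\ell)\in\mathcal T_A\times[0,\infty)$ *attainable* if the following holds. For every $\varepsilon>0$ and compact $\mathcal K\subset\mathcal O_A$, there are integers $N\ge1$ with $\gamma N\to0$ such that eventually
$$\mathbb P_w(|s_N|\le b,\ |\bar G_N-u|\le\varepsilon)\ge e^{-N(\ell+\varepsilon)}\tag{9}$$
for all $w\in\mathcal K\cap D$ with $|s_0|\le b$. During these $N$ steps the process moves by $o(1)$, so it stays in a compact subset of $\mathcal O_A$. We claim that
$$\sup\{\langle p,u\rangle-\ell:(u,\ell)\text{ attainable}\}\ge H_A(p)\quad\text{for all }p\in\mathcal T_A.\tag{10}$$

*Proof of (10) in regime II.* Take a loop $\xi$ on $[0,T]$ with $\int_0^TL(\Lambda_A(\xi),\dot\xi)=T\ell<\infty$, and put $u=\xi_T/T$. By (2), it suffices to show that $(u,\ell)$ is attainable.

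For $N_1=\lfloor T/\eta\rfloor$ steps, compare (7) with the recursion
$$\hat\xi_{k+1}=\hat\xi_k+\eta G(\Lambda_A(\hat\xi_k),\omega_k),\qquad\hat\xi_0=0,$$
driven by the same seeds. The variables $z_k=\eta s_k$ stay bounded and satisfy $|z_0|\le b\eta$ and $z_{k+1}=z_k+\eta(\Pi G_k-\lambda z_k)$. Grönwall's lemma gives
$$\max_{k\le N_1}|z_k-\Pi\hat\xi_k|\to0,\qquad\eta\sum_{k<N_1}G_k-\hat\xi_{N_1}\to0,$$
uniformly in $w$ and in the seeds.

Fix $\varepsilon'>0$. By (F1), with probability at least $e^{-(T\ell+\varepsilon')/\eta}$, we have $|\eta\sum_{k<N_1}G_k-Tu|\le\varepsilon'$ and $|s_{N_1}|\le2\varepsilon'/\eta$. Now steer toward $w_{N_1}-\Pi w_{N_1}$ for $\lceil4\varepsilon'/(r\eta)\rceil$ steps. This restores $|s|\le b$. For small $\varepsilon'$ we obtain (9), with $\gamma N=O(\lambda)$.

*Proof of (10) in regime III.* For the face chain, define finite measures on $D$ by
$$\nu_n(V)=\int_B\mathbb P_s\Big(s_n\in B,\ \tfrac1n\textstyle\sum_{k<n}g_k\in V\Big)\,ds.$$
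Put
$$\ell(u)=-\lim_{\rho\to0}\limsup_n\tfrac1n\log\nu_n(\{u':|u'-u|<\rho\}).$$
This function is nonnegative and l.s.c. It is infinite off $\mathcal T_A$, because $\nu_n$ is carried by $\{|\Pi u|\le2/n\}$. Covering $D$ by finitely many small balls in (3) gives
$$H_A(p)\le\max_{u\in D}\{\langle p,u\rangle-\ell(u)\}.$$
We show that $(u,\ell(u))$ is attainable whenever $\ell(u)<\infty$.

By (D1), there are $m$ and $a$ such that the law of $s_m$ dominates $a$ times Lebesgue measure on $B$. Choose a large fixed $n$ for which the $\varepsilon/2$-ball about $u$ has $\nu_n$-measure at least $e^{-n(\ell(u)+\varepsilon/2)}$.

For the next $n$ steps, couple the increments $G_k-\Pi w_k$ with those of a face chain started at $s_m$. Throughout, $\Pi w_k=O(\gamma)$. By (D2) and (D3), the coupling fails with conditional probability at most
$$\mathbf 1\{s_m\in\mathcal B_\zeta\}+Cn\zeta+o(1).$$
Integrate over $s_m\in B$ and take $\zeta$ small. With $N=m+n$ and $n$ large compared with $m$, the probability in (9) is eventually at least $\frac a2e^{-n(\ell(u)+\varepsilon/2)}$. This proves (9) for large $n$, and hence (10).

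*Conclusion.* By (10) and convex duality on $\mathcal T_A$, the closed convex envelope of $u\mapsto\inf\{\ell:(u,\ell)\text{ attainable}\}$ is at most $L_A$. So there are finitely many attainable pairs $(u_j,\ell_j)$ and convex weights $a_j$ with
$$\Big|\sum a_ju_j-u\Big|<\varepsilon/3,\qquad\sum a_j\ell_j<L_A(u)+\varepsilon/3.$$
For each $j$ in turn, apply (9) with tolerance $\varepsilon/3$ to $\lfloor a_jn/N_j\rfloor$ consecutive runs of length $N_j$. The process cannot leave $\mathcal K$ in $n$ steps, and only $o(n)$ steps are left over. The Markov property gives the lemma. ∎

## C Proof of the pathwise large deviation principle

In regime I with $\lambda=\lambda_*$, Proposition 1 follows from (F1), after cutting off the drift outside a neighborhood of $D$. For fixed seeds and $\gamma$, Grönwall's lemma shows that $W$ is Lipschitz in $w_0$ and in $\lambda$ near $\lambda_*$. This gives the general case of regime I. We now treat regimes II and III.

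**C.1. Covering a path.** Only countably many points of a subset of $\mathbb R$ are isolated from the right. So, for almost every $t$, the path $\phi$ is differentiable at $t$ and $A(\phi_{t+h})=A(\phi_t)$ for arbitrarily small $h>0$. At such times, $u_t\in\mathcal T_{A(\phi_t)}$.

Suppose that almost every $t$ is assigned a threshold $h(t)>0$. By Vitali's covering theorem, all but an arbitrarily small part of $[0,T]$ is covered by finitely many disjoint intervals $[t,t+h]$ with $h\le h(t)$ and $A(\phi_{t+h})=A(\phi_t)$. We call these intervals *pieces*, and the remaining intervals *gaps*.

**C.2. The upper bound.** Fix $M,\varepsilon>0$ and put $\ell_t=\min(L_{A(\phi_t)}(u_t),M)$. Let $t$ be a Lebesgue point of $u$ and $\ell$ as above, and let $A=A(\phi_t)$. Choose $p\in\mathcal T_A$ and $c>H_A(p)$ with $\langle p,u_t\rangle-c\ge\ell_t-\varepsilon$.

Take $\delta$ and $\psi$ from Lemma 3 with $\bar w=\phi_t$. Choose the threshold so that $2Rh<\delta/2$ and
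$$\int_t^{t+h}(\langle p,u\rangle-c)\ge\int_t^{t+h}\ell-2\varepsilon h.$$
Select pieces whose gaps have total length at most $\varepsilon/M$.

Let $\rho$ be small and suppose that $\|W-\phi\|\le\rho$. During each piece, the process stays within $\delta$ of $\phi_t$. Summing (1) over the steps of the piece gives
$$\gamma\sum G_k=\int_t^{t+h}u+O(\rho+\gamma).$$
At both ends of the piece, $\gamma|\psi(s)|=O(\rho+\gamma)$, since $\Pi_A\phi_t=\Pi_A\phi_{t+h}=0$.

Iterate Lemma 3 and apply Markov's inequality. Given the past, the probability of staying in the tube during this piece is at most
$$\exp\Big(-\frac1\gamma\Big[\int_t^{t+h}\ell-2\varepsilon h-O(\rho+\gamma)\Big]\Big).$$
Multiply over the pieces, which are finite in number and do not depend on $\rho$. The left side of (4) is then at most $-\int_0^T\ell+(2T+1)\varepsilon$. Let $\varepsilon\to0$ and $M\to\infty$.

**C.3. The lower bound.** Assume that $\mathcal S_T(\phi)<\infty$, and put $\ell_t=L_{A(\phi_t)}(u_t)$. Fix a small $\varepsilon>0$. At Lebesgue points of $\ell$, choose thresholds $h(t)\le\varepsilon$ so that:

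- the closed ball $\mathcal K_t$ of radius $5Rh$ about $\phi_t$ lies in $\mathcal O_{A(\phi_t)}$;
- $|\phi_{t+h}-\phi_t-h\dot\phi_t|\le\varepsilon h$;
- $h\ell_t\le\int_t^{t+h}\ell+\varepsilon h$.

Select pieces whose gaps have total length at most $\varepsilon$.

We build an event by treating the pieces and gaps in order. Let $\tau$ be $\gamma$ times the number of steering steps used so far, and put $\theta=(1-\gamma)^{\tau/\gamma}\ge1-\tau$. We maintain the following property: *the interval $[t,t+h]$ begins with the process within $b\gamma$ of $\theta\phi_t$.*

To start, suppose that $|w_0-\phi_0|\le r\varepsilon/2$, and steer toward $\phi_0$ for $\lceil\varepsilon/\gamma\rceil$ steps.

*On a gap,* steer toward $\theta\phi_{t+h}$. This increases $\tau$ by at most $Ch$, where $C$ depends only on $r$ and $R$.

*On a piece,* we have $|s_0|\le b$ because $\theta\phi_t\in\mathcal T_{A(\phi_t)}$. Provided that $\theta\ge1/2$, Lemma 4 applies with $u=u_t$ and $\mathcal K=[1/2,1]\cdot\mathcal K_t$. With probability at least $e^{-h(\ell_t+\varepsilon)/\gamma}$, the process is, after $\lfloor h/\gamma\rfloor$ steps, at
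$$\theta\phi_t+h(u_t-\theta\phi_t)+O(\varepsilon h+\gamma)=\theta\phi_{t+h}+h(1-\theta)u_t+O(\varepsilon h+\gamma).$$
Now steer toward $\theta\phi_{t+h}$. For small $\gamma$, this increases $\tau$ by at most $Ch(\varepsilon+\tau)$.

By Grönwall's lemma, $\tau\le C_T\varepsilon$ throughout, where $C_T$ depends only on $T$, $r$ and $R$. In particular, $\theta\ge1/2$ for small $\varepsilon$.

At the start of each interval, the elapsed time is $t+O(\varepsilon)$ and the position is $\phi_t+O(\varepsilon)$. All intervals have length at most $\varepsilon$, and both paths are $2R$-Lipschitz. Hence $\|W-\phi\|=O(\varepsilon)$ on our event. Its probability is at least
$$\kappa^{C_T\varepsilon/\gamma}\exp\big(-(\mathcal S_T(\phi)+2\varepsilon T)/\gamma\big).$$
Taking $\varepsilon$ small proves (5). ∎

**C.4. Consequences.** Comparing (4) at $\phi$ with (5) at nearby paths shows that $\mathcal S_T$ is l.s.c.

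Since $\Gamma_T$ is compact, the local bounds yield a full LDP. If the initial laws satisfy an LDP on $D$ with rate $I$, then $W$ satisfies the LDP with rate
$$I(\phi_0)+\mathcal S_T(\phi).\tag{11}$$
Apply this to a point mass and concatenate. It follows that a path of zero action on $[0,\infty)$ starts from every point of $D$.

## D Long-run distribution

**D.1. The quasi-potential.**

**Lemma 5.** *In regimes II and III,*
$$P(w,y)=\liminf_{y'\to y}P_0(w,y'),$$
*and $P$ satisfies the triangle inequality. Moreover, $P(w,y)<\infty$ whenever $y$ lies in a metastable component.*

*Proof.* Let $\phi$ be a path of finite action from $w$, and let $w'\in D$ be another point. Put $\tau=|w-w'|/r$. The path
$$t\mapsto e^{-t}\big(w'+t(w-w')/\tau\big),\qquad0\le t\le\tau,$$
joins $w'$ to $e^{-\tau}w$ with $|u_t|\le r$. By Lemma 2(c) and §C.1, its action is at most $C_0\tau$.

Continue along $\theta_t\phi_t$, where $\theta_t=1-(1-e^{-\tau})e^{-rt/R}$. This path has the same ties as $\phi$, and
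$$\frac d{dt}(\theta\phi)+\theta\phi=\theta u+(1-\theta)\frac rR\phi.$$
By convexity and Lemma 2(c), its action exceeds that of $\phi$ by at most $C_0\int_0^\infty(1-\theta_t)\,dt$. Thus, for a constant $C$ independent of $T$,
$$P_0(w',\theta_T\phi_T)\le\mathcal S_T(\phi)+C|w-w'|,\qquad1-\theta_T\le C|w-w'|e^{-rT/R}.\tag{12}$$

This lets us move the starting point of any path slightly at small cost. The formula for $P$ follows, and so does the triangle inequality.

Finally, apply (12) to a path of zero action along times $T\to\infty$. Its limit points are at finite cost from every $w'$, and hence so are their classes. ∎

In all three regimes we now have the following properties.

- **(P1)** The components are disjoint and compact. Every path of zero action on $[0,\infty)$ has a limit point in their union $\mathcal M$.
- **(P2)** For $w\in\mathcal C_i$, we have $P(w,y)=\liminf_{y'\to y}P_0(w,y')$, and this value $P(\mathcal C_i,y)$ does not depend on $w$.
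- **(P3)** All $P_{ij}$ are finite.

In regimes II and III, these follow from Lemma 5 and lower semicontinuity.

In regime I, we use four facts from [1]. The components are compact and invariant (Lemmas E.7 and E.10, with Theorem E.1). Every orbit converges to one of them (Lemma G.2). Points of one component are joined at zero cost, by definition. Points close to a component can be joined to it, in both directions, at small cost (Lemma E.22).

These facts give (P1) and (P2), and Assumption 3 gives (P3). They also show that neither the l.s.c. envelope nor the use of non-integer durations changes $P_{ij}$. Our change of space and time scales multiplies the action of [1] by $\lambda_*$.

We need one consequence of (P1).

**(P4)** *For every open $V\supset\mathcal M$ and every $M$, there is $T$ such that all paths in $\Gamma_T$ that avoid $V$ have action greater than $M$.*

Indeed, suppose that zero-action paths of every duration avoid $V$. Compactness and lower semicontinuity then produce one on $[0,\infty)$, contrary to (P1). So, for some duration, the minimum action of paths that avoid $V$ is positive. The action is additive in time, which gives (P4).

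**D.2. Proof of Theorem 1.** By (F2), it suffices to identify the rate $I$ of any subsequence of invariant measures that satisfies an LDP.

*Step 1: reduction to the components.* Stationarity, (11) and the contraction principle give, for every $T$,
$$I(y)=\min\{I(\phi_0)+\mathcal S_T(\phi):\phi_T=y\}.\tag{13}$$
Hence $I(y)\le I(w)+P_0(w,y)$. By (P2) and lower semicontinuity, $I$ has a constant value $I_i$ on each $\mathcal C_i$, and $I(y)\le I_i+P(\mathcal C_i,y)$.

Conversely, let $I(y)<\infty$ and $\delta>0$. By (P4), a minimizer in (13) with $T$ large passes through a point $w$ within $\delta$ of $\mathcal M$. Applying (13) to the first part of this path gives $I(y)\ge I(w)+P(w,y)$. Letting $\delta\to0$, we obtain
$$I(y)=\min_i\{I_i+P(\mathcal C_i,y)\}.$$
In particular, $\min_iI_i=0$, and all $I_i$ are finite by (P3).

*Step 2: balance across cuts.* We claim that every nonempty proper set $J$ of indices satisfies
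$$\min_{i\in J,\,j\notin J}(I_i+P_{ij})=\min_{i\notin J,\,j\in J}(I_i+P_{ij}).\tag{14}$$

Let $V$ and $V'$ be the closed $\delta$-neighborhoods of $\bigcup_{i\in J}\mathcal C_i$ and $\bigcup_{i\notin J}\mathcal C_i$, with $\delta$ so small that they are disjoint. Say that a *crossing from $V$ to $V'$* starts at time $k$ if $w_k\in V$ and the next visit to $V\cup V'$ is in $V'$. Let $q$ be its stationary probability, and define $q'$ for the reverse direction. The two kinds of crossing alternate, so $|nq-nq'|\le1$ for all $n$. Hence $q=q'$.

Take $i\in J$, $j\notin J$ and $\varepsilon>0$. By (P2), some path of duration $T$ joins $\mathcal C_i$ to the interior of $V'$ with action at most $P_{ij}+\varepsilon$. If $W$ follows it closely, a crossing starts within $\lceil T/\gamma\rceil$ steps. By (11) and a union bound,
$$\liminf\gamma\log q\ge-(I_i+P_{ij}).$$

Now suppose that a crossing from $V'$ to $V$ starts at time $0$. Then $W_0\in V'$. Moreover, $W$ either meets $V$ by time $T+1$, or avoids the open $\delta/2$-neighborhood of $\mathcal M$ during $[1,T+1]$. Both alternatives define closed sets of paths. By (P4), the second has arbitrarily large cost when $T$ is large. Hence
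$$\limsup\gamma\log q'\le-\min_{w\in V',\,y\in V}\{I(w)+P(w,y)\}.$$
Let $\delta\to0$ and use lower semicontinuity. This gives one inequality in (14). Exchanging $J$ with its complement gives the other.

*Step 3: uniqueness.* Apply (F3) to the chain with rates $e^{-P_{ij}/\gamma}$. Its stationary flows balance across each cut. Letting $\gamma\to0$ shows that $(E_i)$ also satisfies (14).

Suppose that $I_i-E_i$ is not constant, and let $J$ be the set where it takes its maximum $a$. Replacing $E$ by $I$ raises the left side of (14) by exactly $a$, and the right side by less than $a$. This is a contradiction. Thus $I_i=E_i-E_0$, which proves the LDP.

*Step 4: occupation measures.* For fixed parameters, (1) is a Feller chain with bounded trajectories. So $(\mu_n)$ is tight, and its weak limit points are invariant.

The invariant measures above were chosen arbitrarily, so the LDP bounds are uniform over them. By the portmanteau theorem, lower bounds on open sets and upper bounds on closed sets pass to $\mu_n$ for large $n$. Finally, the minimum of $I$ over the closure of $\mathcal C_i^\delta$ tends to $E_i-E_0$ as $\delta\to0$. This proves (6). ∎

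**D.3. Proof of Theorem 2.** By Step 4, it suffices to work with an invariant measure $\mu$.

*(a)* By Lemma 5, the relation $P_{ij}=0$ is a partial order on the components. If $\mathcal C_i$ is not stable, there is therefore a stable $\mathcal C_j$ with $P_{ij}=0$. In an optimal tree rooted at $i$, delete the edge leaving $j$ and add the edge $i\to j$. This shows that $E_j<E_i$. So the components of the ground state are stable.

If $I(y)=0$, then $P(\mathcal C_i,y)=0$ for a component $\mathcal C_i$ of the ground state. A zero-action path from $y$ shows that $P(y,\mathcal C_j)=0$ for some $j$. Then $P_{ij}=0$, so $j=i$ and $y\in\mathcal C_i$. Thus $I$ has a positive minimum outside any open neighborhood of the ground state.

*(b)* Let $A=\operatorname{supp}x$. If $\Lambda(w/\lambda)$ lies in the closure of $U$, every action of $A$ has a score within $O(\lambda)$ of the maximum in its block. So $w$ eventually lies in any given neighborhood of $\{w\in D:A\subseteq A(w)\}$. This gives the upper bound.

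For the lower bound, let $\bar w$ attain $\mathcal E_{\eta_*}(x)$. Choose $y$ with $A(y)=A$ and $|y-\bar w|<\varepsilon$. Write $x=\Lambda_A(z)$ with $z\in\mathcal N_A$, and put $n=\lceil6\varepsilon/(r\gamma)\rceil$. Start within $\varepsilon$ of $\bar w$ and proceed as follows.

- If $x$ is a vertex, steer toward $y$ for $n$ steps. Then $x_n\to x$.
- If $\eta_*=0$, steer toward $y+\lambda(1-\gamma)^{-n}z$. Then $\Pi_Aw_n/\lambda=z+O(\eta)$, so $x_n\to x$.
- If $0<\eta_*<\infty$, steer toward $y$. By (D1), a fixed number of further steps puts $s$ in a small ball about $z/\eta_*$ with probability bounded below.

In each case, play is in $U$ at a deterministic time with probability at least $a\kappa^n$, for some $a>0$. By stationarity, the probability of $U$ is at least $a\kappa^n\mu(\{w:|w-\bar w|<\varepsilon\})$. Apply the LDP and let $\varepsilon\to0$.

*(c)* Put $w^*=F(\alpha)$. The constant path at $w^*$ has zero action. Inside the open cone $\mathcal O_{\operatorname{supp}\alpha}$, Lemma 2(b) gives
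$$L(\alpha,\dot\phi+\phi)\ge\frac{|\dot\phi+\phi-w^*|^2}{2R^2}\ge\frac1{R^2}\frac d{dt}|\phi-w^*|^2.\tag{15}$$
Hence $P(w^*,y)>0$ for all $y\ne w^*$, so $\{w^*\}$ is a stable component.

From any $w$ in the closure of the cone, the path $w^*+e^{-t}(w-w^*)$ has zero action. Therefore $I(w^*)\le I(w)$, and $\mathcal E_{\eta_*}(\alpha)=I(w^*)$.

*(d)* Let $\Phi(\eta,\lambda)$ be $\eta\lambda$ times the logarithm of the stationary probability of $U$, for any choice of invariant measures. The proof of (b) shows that $\Phi\to-\mathcal E_{\eta_*}(\alpha)$ whenever $\eta\to\eta_*$ and $\max(\lambda,\eta\lambda)\to0$. The same holds for the closure of $U$.

A diagonal argument gives continuity in $\eta_*$. Compactness of $[0,\infty]$ then gives the uniform estimate. ∎

## E Potential games

**E.1. Proof of Theorem 3.** Let $f$ be the multilinear potential. Then the block $F_k$ is $c_k$ times the projected gradient of $f$ in $x_k$, for some $c_k>0$.

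Let $\phi$ have zero action. By Lemma 2(b) and the affinity of $F$, we have $\dot\phi_t+\phi_t=F(x_t)$ for a measurable choice of $x_t\in\mathcal X_{A(\phi_t)}$. Solve $\dot{\bar x}_t=x_t-\bar x_t$ from any $\bar x_0\in\mathcal X$. Then
$$\phi_t-F(\bar x_t)=e^{-t}(\phi_0-F(\bar x_0)).$$

The continuous function
$$\operatorname{gap}(x)=\sum_kc_k^{-1}\max_{x_k'}\langle F_k(x),x_k'-x_k\rangle$$
is nonnegative and vanishes exactly at Nash equilibria. Since $x_t$ maximizes $\langle\phi_t,\cdot\rangle$ in each block,
$$\frac d{dt}f(\bar x_t)\ge\operatorname{gap}(\bar x_t)-Ce^{-t}|\phi_0-F(\bar x_0)|.\tag{16}$$
So $\operatorname{gap}(\bar x_t)$ is integrable and Lipschitz in $t$, and it tends to zero. There are finitely many equilibria, so $\bar x_t$ converges to one of them, $x^*$, and $\phi_t\to F(x^*)$. This proves Assumption 3.

Suppose that an equilibrium $x^*$ is not a local maximizer of $f$. Choose points $\bar x_0\to x^*$ with $f(\bar x_0)>f(x^*)$, and start zero-action paths from $F(\bar x_0)$. By (16), $f(\bar x_t)$ is nondecreasing along each of them. Along a subsequence, all these trajectories $\bar x_t$ converge to the same equilibrium $x'$. Thus $f(x')>f(x^*)$ and $P(F(x^*),F(x'))=0$.

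Repeating this step, we reach a local maximizer at zero cost. That maximizer is a strict equilibrium. Otherwise, moving one player slightly toward another best reply would keep $f$ constant, and would produce a continuum of local maximizers, all of them equilibria.

Every component therefore leads at zero cost to a strict equilibrium. Theorem 2(a) and (c) give the remaining claims. ∎

**E.2. Proof of Theorem 4.** Each player has actions $+$ and $-$. The payoffs are $(1,M)$ at $(+,+)$, $(4,4)$ at $(-,-)$, and zero otherwise, where $M=e^{163}$.

Let $x_k$ be the probability that player $k$ plays $+$. We use the score difference between $+$ and $-$ as that player's coordinate, which does not change the action of a path. Then
$$F(x)=\big(5x_2-4,\ (M+4)x_1-4\big).$$
This is a weighted potential game with three equilibria. Take
$$G(x,\omega)=F(x)+\big(\omega^1,\ [1+4Mx_1(1-x_1)]\,\omega^2\big),$$
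where $\omega^1$ and $\omega^2$ are independent standard Gaussians conditioned on $[-4M,4M]$. Assumption 1 and the density condition hold.

The Cramér transform $\Psi$ of $\omega^1$ is even and convex, and
$$a^2/2\le\Psi(a)\le-\log\mathbb P(\omega^1\ge|a|).$$
In particular, $\Psi(2)<4$ and $\Psi(8)<36$.

The components are $\mathcal C_+=\{(1,M)\}$, $\mathcal C_-=\{(-4,-4)\}$, and possibly the class of the origin. The origin leads to both $\mathcal C_+$ and $\mathcal C_-$ at zero cost. With the triangle inequality, this gives $E_+=P_{-+}$ and $E_-=P_{+-}$.

*For every $\eta_*$, we have $16\le P_{-+}<72$.* In the open negative quadrant, the computation in (15) gives $L\ge\frac d{dt}|\phi-(-4,-4)|^2$. So leaving that quadrant costs at least $16$. Moving straight to the origin in unit time costs at most $2\Psi(8)$.

*For $\eta_*=0$, we have $P_{+-}<12$.* Move from $(1,M)$ to $(0,M)$ in unit time, at cost at most $\Psi(2)$. Then move from $(0,M)$ to the origin in unit time, along the tie of player 1. On this segment, $u_t=(0,-Mt)$.

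Lemma 2(c) lets us evaluate the cost at $x=(1/2,1)$. There, $F=(1,(M-4)/2)$ and the noise of player 2 is multiplied by $1+M$. The second segment therefore costs at most $2\Psi(2)$.

*For $\eta_*=\infty$, we have $P_{+-}\ge80$.* By Lemma 2(b), only the noise at the vertices matters, so
$$L_A(u)\ge\tfrac12\operatorname{dist}(u,F(\mathcal X_A))^2.$$
Consider a path $\phi=(\phi^1,\phi^2)$ from $(1,M)$ with action at most $80$. We can write $u_t=F(x_t)+e_t$, with $x_t\in\mathcal X_{A(\phi_t)}$ and $\int|e|^2\le160$.

Suppose that $\phi^2$ first vanishes at time $t$. Before then, $F_1(x)=1$. Let $Z\subset[0,t]$ be the set where $\phi^1\le0$. On $Z$ we have $\dot\phi^1\ge1+e^1$, while $\int_Z\dot\phi^1=\min(\phi^1_t,0)\le0$. Hence $|Z|\le\int_Z|e^1|\le\sqrt{160|Z|}$, and so $|Z|\le160$.

Off $Z$ we have $F_2(x)=M$, and always $F_2(x)\ge-4$. Therefore
$$\phi^2_t\ge M\Big(1-\int_Ze^{s-t}ds\Big)-4-\sqrt{80}\ge Me^{-160}-4-\sqrt{80}>0.$$
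This is a contradiction, so $P_{+-}\ge80$.

We have shown that $E_-<E_+$ at $\eta_*=0$ and $E_+<E_-$ at $\eta_*=\infty$. By Theorem 2(c) and (d), the difference $E_+-E_-$ is continuous on $[0,\infty]$. So the two inequalities persist for all small and all large finite learning rates, respectively. Theorem 3 completes the proof. ∎
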